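# A Short Proof of Correct Causal Inference in Probabilistic Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rückschloß and Weitkämper gave a syntactic criterion under which the distributions of a triangle free probabilistic logic program determine its causal Bayesian network on every database. We give a short, self-contained proof of their theorem. If two programs disagree on the direction of an edge, they disagree on all copies of that edge once every individual of the database is doubled. Two such copies form a collider that only one of the programs has. The argument also removes the requirement that cause and effect have different predicates.

**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Faithfulness, Equality-Free Logic

## 1. Introduction

The idea of this paper can be seen on a database with two persons $a$ and $b$ and the single fact $contact(a,b)$. Consider the random clauses

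$$ill(X):\alpha \qquad\qquad ill(X):\beta \leftarrow ill(Y),\ contact(Y,X).$$

They yield one edge, $ill(a)\to ill(b)$, whose direction cannot be read off from the distribution. Suppose that a rival program has the same conditional independencies on every database, but draws this edge backwards.

Now replace $a$ by twins $a_0,a_1$ and $b$ by twins $b_0,b_1$, and record all four facts $contact(a_i,b_j)$. Our clauses yield the four edges $ill(a_i)\to ill(b_j)$, and under faithfulness the rival must join the same pairs. Erasing the indices turns each of its edges into one of its edges on the original database, so all four point backwards. The rival therefore lacks the collider $ill(a_0)\to ill(b_0)\leftarrow ill(a_1)$. This is impossible, since the collider is visible in the distribution.

Our aim is to show that this argument proves the main theorem of Rückschloß and Weitkämper [1, Theorem 8] in full. Their proof selects a clause of the rival program and describes by equations the two ways in which it can match the given clause. It then clones an individual, transfers the equations to the larger database, applies an orientation lemma with four cases, one of which involves logical types, and concludes that one of the matchings is unsatisfiable. We keep their idea of duplicating individuals. The matching, the types and the satisfiability argument are all replaced by one observation: *erasing indices maps edges to edges, for both programs*.

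Section 2 fixes the definitions. Section 3 states two elementary lemmas and the main result, Theorem 2. Their proofs in the appendix use no outside result.

## 2. Preliminaries

We work in the setting of [1] and write $\pi$ for probabilities.

### 2.1. Causal Bayesian Networks and d-Separation

Let $G$ be a directed acyclic graph. We write $\mathrm{Pa}(A)$ for the set of parents of a node $A$, and count every node among its own descendants. A **path** is a sequence of distinct nodes in which consecutive nodes are adjacent. An inner node of a path is a **collider** if both of its edges on the path point into it, and a **non-collider** otherwise.

**Definition 1 (d-Separation & Faithfulness).** A set $\mathbf Z$ of nodes **d-separates** two distinct nodes $A,B\notin\mathbf Z$ if every path between them has a non-collider in $\mathbf Z$ or a collider with no descendant in $\mathbf Z$. A distribution on the nodes is **faithful** to $G$ if, for all such $A,B,\mathbf Z$, the variables $A$ and $B$ are independent given $\mathbf Z$ exactly when $\mathbf Z$ d-separates them.

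A **causal Bayesian network** consists of $G$ and the conditional distributions $\pi(A\mid \mathrm{Pa}(A))$. An intervention replaces some of these by point masses [2, §1.3].

### 2.2. Probabilistic Logic Programs

Fix a finite, many-sorted relational vocabulary, possibly with constants. Each predicate is **external**, **internal** or **random**, and the first two kinds are called **logical**. Clauses have no built-in equality predicate. We write $\mathrm{var}(E)$ for the set of variables of an expression $E$, and $E^\iota$ for its ground instance under an interpretation $\iota$ of these variables.

**Definition 2 (Program).** A **program** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ consists of three finite sets:

- a stratified set $\mathbf I$ of normal clauses with internal heads and logical bodies;
- a set $\mathbf C$ of constraints $\bot\leftarrow L_1,\dots,L_k$ with logical literals $L_i$;
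- a set $\mathbf R$ of **random clauses** $RC$ of the form
$$\mathrm{effect}(RC):\pi(RC)\leftarrow \mathrm{causes}(RC)\cup\mathrm{cond}(RC).$$

Here $\mathrm{effect}(RC)$ is a random atom, $\pi(RC)\in(0,1]$, $\mathrm{causes}(RC)$ is a finite set of random literals, and $\mathrm{cond}(RC)$ is a finite set of logical atoms. A **cause atom** of $RC$ is an atom occurring in $\mathrm{causes}(RC)$, with either sign.

Let $\mathcal E$ be a structure for the external predicates and the constants, in which distinct constants name distinct elements. Evaluating $\mathbf I$ on $\mathcal E$ bottom-up, stratum by stratum, gives the set $\mathcal E^{\mathbf I}$ of true ground logical atoms. We call $\mathcal E$ an **external database** if $\mathcal E^{\mathbf I}$ satisfies $\mathbf C$. The reader may take all databases to be finite, as our construction preserves finiteness.

**Definition 3 (Grounding & Ground Graph).** An **instance** $(RC,\iota)$ is a random clause together with an interpretation of its variables in $\mathcal E$. It is **active** if $\mathrm{cond}(RC)^\iota\subseteq\mathcal E^{\mathbf I}$. The **grounding** $\mathbf P^{\mathcal E}$ defines each ground random atom $A$ by

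$$A:=\bigvee_{\substack{(RC,\iota)\text{ active}\\ \mathrm{effect}(RC)^\iota=A}}\Big(u(RC,\iota)\wedge\bigwedge_{L\in\mathrm{causes}(RC)}L^\iota\Big),$$

where the error terms $u(RC,\iota)$ are independent and true with probability $\pi(RC)$. The **ground graph** $\mathrm{Graph}_{\mathcal E}(\mathbf P)$ has the ground random atoms as nodes. Each active instance $(RC,\iota)$ **induces** the edge $C^\iota\to\mathrm{effect}(RC)^\iota$ for each cause atom $C$ of $RC$, and there are no other edges.

As in [1], all programs are assumed **acyclic**: their ground graph is acyclic on every external database. The grounding then defines a distribution $\pi$. The ground graph and the conditional distributions $\pi(A\mid\mathrm{Pa}(A))$ form the causal Bayesian network $\mathrm{CB}(\mathbf P,\mathcal E)$. A program is **triangle free** if none of its ground graphs has three pairwise adjacent nodes.

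## 3. Verifying the Causal Content by Doubling the Database

All proofs are collected in the appendix. Throughout, $\mathbf P_1=(\mathbf R_1,\mathbf I,\mathbf C)$ and $\mathbf P_2=(\mathbf R_2,\mathbf I,\mathbf C)$ are programs that differ only in their random clauses.

**Definition 4.** The programs are **faithfully indistinguishable** on an external database $\mathcal E$ if their groundings define the same distribution and this distribution is faithful to both ground graphs. They are **intervention equivalent** on $\mathcal E$ if $\mathrm{CB}(\mathbf P_1,\mathcal E)=\mathrm{CB}(\mathbf P_2,\mathcal E)$.

Call an edge of $\mathrm{Graph}_{\mathcal E}(\mathbf P_1)$ **reversed** if it is not an edge of $\mathrm{Graph}_{\mathcal E}(\mathbf P_2)$. The first lemma justifies this name. It rests on the easy direction of Verma and Pearl's characterization of Markov equivalence [3], for which we include the standard argument.

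**Lemma 1.** *Let $\mathbf P_1$ and $\mathbf P_2$ be triangle free and faithfully indistinguishable on $\mathcal E$.*

*i) Their ground graphs have the same adjacencies. If no edge is reversed, the programs are intervention equivalent on $\mathcal E$.*

*ii) If $A\to B$ is reversed, then $A$ is the only parent of $B$ in $\mathrm{Graph}_{\mathcal E}(\mathbf P_1)$, and $B$ is the only parent of $A$ in $\mathrm{Graph}_{\mathcal E}(\mathbf P_2)$. In particular, two distinct reversed edges neither end at the same node nor start at the same node.*

This already gives the criterion of [1, Theorem 7] for a fixed database. We record it for completeness, although our main result does not depend on it.

**Theorem 1.** *Let $\mathbf P_1$ and $\mathbf P_2$ be triangle free and faithfully indistinguishable on $\mathcal E$. Suppose that each active instance $(RC,\iota)$ of $\mathbf P_1$ with $\mathrm{causes}(RC)\neq\emptyset$ satisfies one of the following assertions:*

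*i) The node $\mathrm{effect}(RC)^\iota$ has two distinct parents in $\mathrm{Graph}_{\mathcal E}(\mathbf P_1)$.*

*ii) The clause has a single cause atom $C$, and there is an interpretation $\iota'$ with $C^{\iota'}=C^\iota$ and $\mathrm{effect}(RC)^{\iota'}\ne\mathrm{effect}(RC)^\iota$ that satisfies in $\mathcal E^{\mathbf I}$ the same existential first-order formulas (with equality) as $\iota$.*

*Then the programs are intervention equivalent on $\mathcal E$.*

Assertions i)–iii) of [1, Lemma 2] are three ways of exhibiting two parents, and its Assertion iv) is our ii).

To treat all databases at once, we need the following assumption.

**Assumption 1.** *In the head of each clause of $\mathbf I$, the arguments are pairwise distinct variables.*

It follows from Assumptions 3 and 4 of [1], which exclude constants from the vocabulary and repeated variables from these heads. We allow constants everywhere else.

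**Definition 5 (Double).** The **double** $2\mathcal E$ of an external database $\mathcal E$ has two elements $a_0,a_1$ for each element $a$ of $\mathcal E$, both of the sort of $a$. A constant naming $a$ in $\mathcal E$ names $a_0$ in $2\mathcal E$. The **projection** $p(a_i):=a$ acts on ground atoms argument by argument. A ground external atom $L$ holds in $2\mathcal E$ if and only if $p(L)$ holds in $\mathcal E$. An interpretation $\kappa$ in $2\mathcal E$ is a **lift** of $\iota$ if $p\circ\kappa=\iota$.

Note that $p(L^\kappa)=L^{p\circ\kappa}$ for every atom $L$. That such a projection preserves equality-free first-order formulas is classical (see [4]). The next lemma is the analogue for stratified programs. Its induction follows that of [1, Lemma 4].

**Lemma 2.** *Under Assumption 1, every external database $\mathcal E$ satisfies $(2\mathcal E)^{\mathbf I}=p^{-1}(\mathcal E^{\mathbf I})$. Hence $2\mathcal E$ is an external database, and $(RC,\kappa)$ is active if and only if $(RC,p\circ\kappa)$ is. In particular, $p$ maps edges of $\mathrm{Graph}_{2\mathcal E}(\mathbf P_i)$ to edges of $\mathrm{Graph}_{\mathcal E}(\mathbf P_i)$ for $i=1,2$.*

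The two lemmas yield the main result.

**Theorem 2.** *Let $\mathbf P_1$ and $\mathbf P_2$ be triangle free and faithfully indistinguishable on every external database, and let Assumption 1 hold. Suppose that each $RC\in\mathbf R_1$ with $\mathrm{causes}(RC)\ne\emptyset$ satisfies one of the following assertions:*

*i) Two cause atoms of $RC$ have different predicates.*

*ii) Some cause atom $C$ of $RC$ has $\mathrm{var}(C)\neq\mathrm{var}(\mathrm{effect}(RC))$.*

*Then the programs are intervention equivalent on every external database.*

This contains [1, Theorem 8]. Its Assertion i) is ours. Each of its Assertions ii) and iii) implies our ii), and demands in addition that $C$ and the effect have different predicates.

The use of one-to-many relationships to orient dependencies is due to Maier et al. [5]; see also Lee and Honavar [6] on Markov equivalence of relational causal models. Wurm, Rückschloß and Weitkämper [7] apply this idea to a fixed grounding of a probabilistic logic program, assuming that every competing graph respects a prescribed set of symmetries. Theorem 2 makes no such assumption. The symmetry it needs comes from the projection.

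**Example 1.** Add to the clauses of the introduction the internal clauses

$$reach(X,Y)\leftarrow contact(X,Y),\qquad reach(X,Z)\leftarrow reach(X,Y),\ contact(Y,Z)$$

and the constraints

$$\bot\leftarrow reach(X,X),\qquad \bot\leftarrow contact(X,Y),\ contact(Y,Z),\ contact(X,Z).$$

The resulting program is acyclic and triangle free, and it satisfies Assumption 1 and Assertion ii) of Theorem 2. The criterion of [1, Theorem 8] does not apply, since cause and effect share the predicate $ill$.

We close with two remarks on the limits of the statement. Neither is needed for its proof.

**Remark 1.** Assumption 1 cannot be dropped. With one sort, the internal fact $only(c)$ and the constraint $\bot\leftarrow\neg only(X)$ force every external database to have one element. The clauses

$$s(X):\tfrac12,\qquad r(Y):\tfrac23\leftarrow s(X),\qquad r(Y):\tfrac13\leftarrow\neg s(X)$$

meet the criterion of Theorem 2. They make $r(c)$ and $s(c)$ fair coins that agree with probability $\frac23$. Exchanging $r$ and $s$ therefore gives a faithfully indistinguishable program with the opposite edge.

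**Remark 2.** A conditional distribution $\pi(A\mid\mathrm{Pa}(A))$ is defined only at parent values of positive probability. At such values it is the distribution of the output of the equation for $A$, because the error terms of that equation are independent of the parents. So if all parent values have positive probability, the groundings of intervention equivalent programs agree under every intervention. A note in [1, Definition 10] asserts this agreement without any proviso. The following proposition shows that one is needed, so that the main theorem cannot be extended to parent values of probability zero.

**Proposition 1.** *There are two programs without constants that satisfy the hypotheses of Theorem 2, using only Assertion i), and whose groundings differ under an intervention that forces parent values of probability zero.*

## 4. Conclusion

The theorem of Rückschloß and Weitkämper follows from two facts: a reversed edge is the only edge into its endpoint in either ground graph, and every lift of a reversed edge to the doubled database is reversed. The proof never compares the clauses of the two programs. It merges two of the three original assertions into one and extends them to recursive clauses. Triangle freeness enters only in Lemma 1 ii), so an extension to programs with triangles would have to start there.

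## Proof Appendix

The first three proofs make up the complete proof of the main theorem.

*Proof of Lemma 1.* Write $G_i:=\mathrm{Graph}_{\mathcal E}(\mathbf P_i)$. One distribution is faithful to both graphs, so they have the same d-separations.

i) No set d-separates two adjacent nodes. Conversely, let $A,B$ be distinct and non-adjacent. By acyclicity we may assume that $A$ is not a descendant of $B$. Then $\mathrm{Pa}(B)$ d-separates them. Indeed, a path from $B$ to $A$ that begins with $B\leftarrow N$ has the non-collider $N\in\mathrm{Pa}(B)$. A path that begins with $B\to N$ cannot be directed all the way. Its first collider is a proper descendant of $B$, and so has no descendant in $\mathrm{Pa}(B)$.

Thus d-separation determines adjacency, and $G_1,G_2$ have the same adjacencies. If no edge is reversed, then $G_1=G_2$. As the distributions are equal, so are their conditionals $\pi(A\mid\mathrm{Pa}(A))$, and the two networks coincide.

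ii) By i), $G_2$ contains $B\to A$. Suppose that $B$ has a parent $A'\neq A$ in $G_1$. As there are no triangles, $A$ and $A'$ are not adjacent, so some set $\mathbf Z$ d-separates them in both graphs. On the path $A-B-A'$, the node $B$ is a collider in $G_1$, which forces $B\notin\mathbf Z$. It is a non-collider in $G_2$, which forces $B\in\mathbf Z$. This is a contradiction. Exchanging the two graphs gives the claim about the parents of $A$. $\square$

*Proof of Lemma 2.* Evaluate $\mathbf I$ on $\mathcal E$ and on $2\mathcal E$ in parallel. Each round adds the heads of those ground clauses of the current stratum whose bodies are true. We show that the sets $M$ and $M'$ of atoms obtained so far satisfy $M'=p^{-1}(M)$. At the start this is Definition 5.

Assume it holds before a round. Then a body is true in $M'$ under $\kappa$ exactly when it is true in $M$ under $p\circ\kappa$. So if the round derives $L$ over $2\mathcal E$, it derives $p(L)$ over $\mathcal E$. Conversely, suppose it derives $p(L)=H^\iota$ from a clause with head $H$. The arguments of $H$ are distinct variables, so we may assign to them the arguments of $L$ and extend this to a lift $\kappa$ of $\iota$. The round then derives $H^\kappa=L$.

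The identity thus survives every round and, as preimages commute with unions, every stratum. This proves $(2\mathcal E)^{\mathbf I}=p^{-1}(\mathcal E^{\mathbf I})$. Applying it to the bodies of the constraints and to the conditions of the random clauses gives the remaining claims. $\square$

*Proof of Theorem 2.* By Lemma 1 i) it suffices to exclude reversed edges. Suppose that an active instance $(RC,\iota)$ of $\mathbf P_1$ induces a reversed edge $A\to B$ on an external database $\mathcal E$, and put $H:=\mathrm{effect}(RC)$. By Lemma 1 ii), every cause atom $C$ of $RC$ has $C^\iota=A$, which rules out Assertion i). Hence there are a cause atom $C$ and a variable $X$ that occurs in exactly one of $C$ and $H$.

Choose two lifts $\kappa,\lambda$ of $\iota$ that differ exactly at $X$. By Lemma 2,

$$C^\kappa\to H^\kappa\qquad\text{and}\qquad C^\lambda\to H^\lambda$$

are edges of $\mathrm{Graph}_{2\mathcal E}(\mathbf P_1)$. Both project to $A\to B$, which is not an edge of $\mathrm{Graph}_{\mathcal E}(\mathbf P_2)$. So by Lemma 2 again, both are reversed. By the choice of $X$ they are distinct, and they either start at the same node or end at the same node. This contradicts Lemma 1 ii) for the external database $2\mathcal E$. $\square$

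It remains to prove the two supplementary statements.

*Proof of Theorem 1.* Suppose that $(RC,\iota)$ induces a reversed edge $A\to B$, and put $H:=\mathrm{effect}(RC)$. Lemma 1 ii) rules out Assertion i), so Assertion ii) holds with $C^\iota=A$. The edge $B\to A$ is induced by a clause $RC'\in\mathbf R_2$ through some cause atom $D$. Rename the variables of $RC'$ apart from those of $RC$. Then $\iota$ satisfies the existential formula

$$\exists\,\mathrm{var}(RC')\ \Big(\bigwedge\mathrm{cond}(RC')\ \wedge\ D=H\ \wedge\ \mathrm{effect}(RC')=C\Big),$$

where an equation between atoms abbreviates the equations between their arguments. So $\iota'$ satisfies it too, and $H^{\iota'}\ne B$ is a second parent of $A$ in $\mathrm{Graph}_{\mathcal E}(\mathbf P_2)$. This contradicts Lemma 1 ii). Hence no edge is reversed, and Lemma 1 i) applies. $\square$

*Proof of Proposition 1.* Take $\mathbf I=\mathbf C=\emptyset$ and nullary random predicates $v,w,a_1,a_2,a_3,b$. Fix three distinct truth assignments $t_1,t_2,t_3$ to $(v,w)$, each written as a pair of literals. The program consists of:

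- one clause without causes for each of the roots $v$ and $w$;
- one clause with effect $a_i$ and causes $t_k$ for all $i\neq k$;
- one clause with effect $b$ for each of the eight assignments to $(a_1,a_2,a_3)$, having that assignment as its causes.

Every clause with causes satisfies Assertion i) of Theorem 2. The ground graph has the edges $v\to a_i$, $w\to a_i$ and $a_i\to b$, so it is acyclic and triangle free.

The event $a_1\wedge a_2\wedge a_3$ is impossible. Changing the probability of the clause with causes $a_1,a_2,a_3$ therefore leaves the distribution and the graph unchanged, but it changes the probability of $b$ after all $a_i$ are set to true. It remains to choose the clause probabilities so that the distribution is faithful.

In every Bayesian network, d-separation implies conditional independence [8]. For the converse we use the genericity argument of Meek [9]. Each conditional independence says that certain polynomials in the clause probabilities vanish, and finitely many nonzero polynomials have a common non-root in the open unit cube. So for each pair of nodes and each set $\mathbf Z$ that does not d-separate them, it suffices to find probabilities in $[0,1]$ that make the pair dependent given $\mathbf Z$.

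In the following list, $k$ is an index different from those of the $a$'s mentioned, coins are fair and independent, and $[t_k]$ is the truth value of $(v,w)=t_k$. A root that is not made a coin has its value in $t_k$. All other unmentioned variables are false.

- *A root and $a_i$.* Make that root a coin and put $a_i=[t_k]$.
- *A root and $b$.* Some $a_i$ lies outside $\mathbf Z$. Make that root a coin and put $b=a_i=[t_k]$.
- *$a_i$ and $b$.* Make $a_i$ a coin and put $b=a_i$.
- *$a_i$ and $a_j$, with $b\notin\mathbf Z$.* Some root lies outside $\mathbf Z$. Make it a coin and put $a_i=a_j=[t_k]$.
- *$a_i$ and $a_j$, with $b\in\mathbf Z$.* Make both coins and put $b=a_i\wedge a_j$.
- *$v$ and $w$.* Here $\mathbf Z$ meets $\{a_i,b\}$ for some $i$. Make both roots coins and put $b=a_i=[t_k]$.

In the first four cases $\mathbf Z$ is constant, while the two variables are non-constant and determine each other. In the last two cases, for a suitable value of $\mathbf Z$, the pair is uniformly distributed on three of its four values. In every case the pair is dependent given $\mathbf Z$. $\square$
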